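# On Sharp Rates for the Weights of Non-convex RKDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust kernel density estimator (RKDE) with a non-convex loss can reject sample points outright. We study a path of such estimators, indexed by a rejection level and selected by a variational principle. Least trimmed squares in the RKHS is a special case. The level at which a point loses its weight estimates the density at that point.

Let $\lambda=n\sigma^d\ge1$, and take a monotone radial kernel with a finite first moment and a sufficiently steep weight function. For every bounded density, at levels above a fixed positive floor, the mean squared error is at most a constant times the sum of a bias term and $\lambda^{-2}$ for $d=1$, $\exp(-c\lambda^{2/3})$ for $d=2$, or $\exp(-c\lambda)$ for $d\ge3$. The corresponding term for the KDE is $\lambda^{-1}$. As $\sigma\to0$, all three rates are sharp up to the constants if the density is above the floor on some cube.

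For densities of bounded variation that are bounded above and below on the unit cube, the levels attain the minimax squared $L^2$ rate under Huber contamination when $d\neq2$. They are within $(\log n)^{1/4}$ of it when $d=2$. On this class the KDE is polynomially slower at every deterministic bandwidth.

## 1 Weights on Positive Sets

The manuscript [1] argues that a fixed number of reweighting steps for a non-convex RKDE converges to a pointwise transform of the density. It does not treat fixed points of the reweighting. It also leaves open whether anything is gained, since the same transform could be applied to the KDE. We show that suitable fixed points gain a great deal.

We start from the notion in [1] of a *positive set*, a subset of a Hilbert space whose inner products are all nonnegative. In this section $K_{ij}=K_{ji}\ge0$, for $i\ne j$ in $[n]=\{1,\dots,n\}$, are such inner products. For $A\subset[n]$ and $u\in\mathbb R^n$ put
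$$D_i=\sum_{j\ne i}K_{ij},\qquad V(u)=\sum_{i<j}K_{ij}|u_i-u_j|,\qquad W(A)=\sum_{i,j\in A,\ i\ne j}K_{ij}=\langle 1_A,D\rangle-V(1_A).$$

**Definition 1.** Fix $\beta\ge0$ and a floor $a\ge0$. For a level $t\ge0$, the *weight vector* $w(t)$ is the coordinatewise largest maximizer over $[0,1]^n$ of
$$F_t(w)=\sum_{i\ne j}K_{ij}w_iw_j+\beta\sum_iw_i(1-w_i)-t\sum_iw_i .$$
The *score* of $i$ is $s_i=a+\int_a^\infty w_i(t)\,dt$. We define $w^A(t)$ and $s^A$ likewise, maximizing over vectors that vanish off $A$.

**Proposition 1.**

1. *$w^A(t)$ exists, decreases with $t$ and increases with $A$. Also $w_i(t)=0$ for $t>2D_i+\beta$.*
2. *$\sum_{i\in A}s_i\ge W(A)$ for every $A$.*
3. *If $\beta=0$ then $w(t)\in\{0,1\}^n$. If also $a=0$ then $\sum_{i\in A}|s_i-s_i^A|\le2V(1_A)$.*

*Proof.* Part 1 is the lattice argument of Topkis [6]. Since $K_{ij}\geq 0$, for $t\le t'$ we have
$$F_t(w\vee w')+F_{t'}(w\wedge w')\ge F_t(w)+F_{t'}(w').$$
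With $t=t'$ this shows that the compact set of maximizers is closed under $\vee$, so it has a largest element. With $w=w^A(t)$, $w'=w^{A'}(t')$ and $A'\subset A$, it shows that $w\vee w'$ is a maximizer for $(A,t)$, so $w'\le w$. The last claim follows from $\partial_iF_t\le2D_i+\beta-t$.

The function $G_A(t)=F_t(w^A(t))$ is convex and Lipschitz, vanishes for large $t$, and has derivative $-\sum_iw_i^A(t)$ almost everywhere. Hence
$$\sum_{i\in A}s_i\ge\sum_{i\in A}s_i^A=a|A|+G_A(a)\ge a|A|+F_a(1_A)=W(A).$$

If $\beta=0$, then $F_t$ is affine in each coordinate, so the largest maximizer is a vertex. If also $a=0$, then $\sum_{i\in A}s^A_i=G_A(0)=W(A)$ for all $A$. Part 2 applied to $A^c$ gives $\sum_{i\in A}s_i\le W([n])-W(A^c)=W(A)+2V(1_A)$. Since $s_i\ge s_i^A$, part 3 follows. □

**Proposition 2.** *Let $a>0$, $\beta\le a/5$, $v\in[a,\infty)^n$ and $u=s-v$. Define*
$$\mathcal L(v)=2\sum_i\int_a^\infty\big|w_i(t)-1\{v_i>t\}\big|\,|t-v_i|\,dt .$$
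*Then $\|u\|^2\le\mathcal L(v)\le2\langle u,D-v\rangle-V(u)+3V(v)$.*

*Proof.* Let $\chi_i(t)=1\{v_i>t\}$, so that $u=\int_a^\infty(w-\chi)\,dt$. Any $\phi$ with values in $[0,1]$ satisfies $(\int_0^\infty\phi)^2\le2\int_0^\infty y\phi(y)\,dy$. Apply this on each side of $v_i$. The two sides contribute to $u_i$ with opposite signs, which gives the first inequality.

For the second, write
$$F_t(w)=\langle w,D-t\rangle-\sum_{i<j}K_{ij}(w_i+w_j-2w_iw_j)+\beta\sum_iw_i(1-w_i).$$
The quantity $w_i+w_j-2w_iw_j$ is at least $|w_i-w_j|$, and also at least $w_i(1-w_i)+w_j(1-w_j)$. The middle sum is therefore at least $\frac12V(w)+\frac12\sum_iD_iw_i(1-w_i)$.

If $t\ge a$ and $w_i(t)>0$, then $2D_i\ge a-\beta\ge4\beta$ by Proposition 1. Thus $F_t(w(t))\le\langle w(t),D-t\rangle-\frac12V(w(t))$. Comparing with $F_t(\chi)=\langle\chi,D-t\rangle-V(\chi)$ yields
$$\langle w-\chi,t-v\rangle\le\langle w-\chi,D-v\rangle-\tfrac12V(w)+V(\chi).$$
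Integrate over $t\geq a$. The left side becomes $\mathcal L(v)/2$. On the right, $\int V(\chi)\,dt=V(v)$ and $\int V(w)\,dt\ge V(s)\ge V(u)-V(v)$. □

## 2 Basics

Let $X_1,\dots,X_n$, $n\ge2$, be iid with a pdf $f\le b$ on $\mathbb R^d$. The kernel is $k_\sigma(x,y)=\sigma^{-d}q(\|x-y\|/\sigma)$. We assume throughout that $q:[0,\infty)\to[0,\infty)$ is nonincreasing, that $q(\|\cdot\|)$ is a pdf with a finite first moment, and that $k_\sigma$ is PSD. The Gaussian and Laplacian kernels qualify.

Write $\Phi_\sigma$ for the feature map into the RKHS $\mathcal H_\sigma$, $\bar f_{\sigma,n}$ for the KDE, and $\bar f_\sigma$ for its mean. Set
$$K_{ij}=\frac{k_\sigma(X_i,X_j)}{n-1},\qquad\lambda=n\sigma^d,\qquad g_t=\frac{\sum_iw_i(t)\Phi_\sigma(X_i)}{\sum_iw_i(t)},$$
with $g_t=\bar f_{\sigma,n}$ if $w(t)=0$. Then $D_i$ is the leave-one-out KDE at $X_i$.

For $\varphi(y)=\min\{(y-\theta)^+,\gamma\}$ consider the reweighting map
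$$R^{\theta,\gamma}_{\sigma,n}(g)=\frac{\sum_i\Phi_\sigma(X_i)\,\varphi\big(2g(X_i)-\|g\|_{\mathcal H_\sigma}^2\big)}{\sum_i\varphi\big(2g(X_i)-\|g\|^2_{\mathcal H_\sigma}\big)}.$$
This is the iteration of Kim and Scott [2] for the bounded, non-convex loss whose derivative at distance $x$ is $x\varphi(k_\sigma(0,0)-x^2)$. The map in [1] has $\theta=0$ and $\gamma=\infty$. As in [2], we let the parameters of the loss depend on the sample.

**Proposition 3.** *If $w(t)\ne0$, then $g_t$ is a fixed point of $R^{\theta,\gamma}_{\sigma,n}$ for some $\theta\in\mathbb R$ and $\gamma>0$. If moreover $\beta=0$ and $m=\sum_iw_i(t)$, then $g_t$ globally minimizes the sum of the $m$ smallest values of $\|\Phi_\sigma(X_i)-g\|^2_{\mathcal H_\sigma}$.*

*Proof.* Let $z=\sum_iw_i(t)/(n-1)$ and $\beta'=\beta+k_\sigma(0,0)/(n-1)$. At $w(t)$ we have $\partial_iF_t=2zg_t(X_i)+\beta-t-2\beta'w_i(t)$. The optimality conditions give
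$$w_i(t)=\min\big\{1,\ (2zg_t(X_i)+\beta-t)^+/(2\beta')\big\}.$$
Take $\gamma=2\beta'/z$ and $\theta=(t-\beta)/z-\|g_t\|^2_{\mathcal H_\sigma}$.

When $\beta=0$, the support of $w(t)$ maximizes $W$ among sets of size $m$. For any set $A$ of that size, $\sum_{i\in A}\|\Phi_\sigma(X_i)-g\|^2_{\mathcal H_\sigma}$ is minimized at the mean, with value $(m-1)k_\sigma(0,0)-(n-1)W(A)/m$. □

For $\beta=0$ the score $s_i$ is the larger of $a$ and the level at which $X_i$ is trimmed. Maximizing $F_t$ is then a minimum cut problem, and parametric maximum flow [7] computes all the scores in polynomial time.

From now on $v_i=\max\{f(X_i),a\}$, and
$$\mathcal E_n=\frac1n\sum_i(s_i-v_i)^2,\qquad\mathcal L_n=\frac{\mathcal L(v)}n,\qquad\omega=\iint k_\sigma(x,y)|f(x)-f(y)|\,dx\,dy .$$
The bias term $\omega$ tends to zero with $\sigma$ for every $f$. It is at most $C\sigma\,\mathrm{TV}(f)$, where $\mathrm{TV}$ is total variation on $\mathbb R^d$. The rates are
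$$r_1(\lambda)=\lambda^{-2},\qquad r_2(\lambda)=\exp(-\lambda^{2/3}),\qquad r_d(\lambda)=\exp(-\lambda)\quad(d\ge3).$$
Unless stated otherwise, $c,C>0$ depend only on $d,q,a,b$ and may change between occurrences.

**Earlier work.** Vandermeulen and Scott prove consistency of the RKDE for a class of convex losses [3], and of a different robust estimator in [4]. Uppal, Singh and Póczos [5] remark that [2, 3] give no rates, so that it is unclear when RKDEs are minimax optimal.

For $\beta=a=0$ the scores are twice Hajek's balanced loads [8], which Anantharam and Salez study on sparse random graphs [9]. They also equal a graph total variation denoising of $D$ [10]. Total variation regression is rate optimal on the line [11], and up to logarithms on geometric graphs [12, 13]. In those works the noise is independent of the graph and the penalty has a free multiplier. Here the noise is the fluctuation of the graph's own degrees. That nonlinear density estimators can beat linear ones is known from wavelet thresholding [14].

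We borrow the comparison with a lattice of cells from [12]. The planar exponent rests on an estimate of Ding and Wirth [15], which goes back to Leighton and Shor [16] and to Talagrand. The case $d=1$ of Lemma 3 is a discrete relative of the taut string bound in [17].

## 3 Main Results

**Theorem 1.** *Let $a>0$ and $0\le\beta\le a/5$. For every pdf $f\le b$ and all $n,\sigma$ with $\lambda\ge1$,*
$$\mathbb E\,\mathcal E_n\le\mathbb E\,\mathcal L_n\le C\big(r_d(c\lambda)+\omega\big).$$

**Theorem 2.** *Suppose in addition that $f\ge a$ on some cube $\Omega$. Then*
$$\mathbb E\,\mathcal E_n\ge c\,r_d(C\lambda)-C(\omega+\sigma),$$
*where the constants may also depend on the side of $\Omega$.*

Kim and Scott take $\sigma$ to be the median nearest neighbor distance, the scale at which $\lambda$ stays bounded. If $n\to\infty$ with $\lambda$ fixed, then $\mathbb E(D_1-f(X_1))^2\to\lambda^{-1}\|q(\|\cdot\|)\|_{L^2}^2\|f\|_{L^2}^2$. Under the hypotheses of Theorem 2, the error of the scores is instead, for large $\lambda$,
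$$\Theta(\lambda^{-2})\ \ (d=1),\qquad e^{-\Theta(\lambda^{2/3})}\ \ (d=2),\qquad e^{-\Theta(\lambda)}\ \ (d\ge3).$$

The next result gives consistency of these fixed points under the bandwidth condition of the ordinary KDE.

**Corollary 1.** *Under the hypotheses of Theorem 1, for $t>a$ and $0<\delta\le t-a$,*
$$\mathbb E\,\frac1n\sum_i\big|w_i(t)-1\{f(X_i)>t\}\big|\le\mathbb P(|f(X_1)-t|<\delta)+C\delta^{-2}\big(r_d(c\lambda)+\omega\big).$$
*If $\mathbb P(f(X_1)=t)=0$, $\alpha=\mathbb P(f(X_1)>t)>0$, $\sigma\to0$ and $n\sigma^d\to\infty$, then $\|g_t-\alpha^{-1}f1_{\{f>t\}}\|_{L^1}\xrightarrow{p}0$.*

The advantage over the KDE remains when each method uses its best bandwidth. Fix $0<a<1<b$ and $B>2d$. Let $\mathcal F$ be the class of pdfs that vanish off $[0,1]^d$, lie in $[a,b]$ on it, and have $\mathrm{TV}(f)\le B$. Suppose the sample is drawn from $(1-\varepsilon)f+\varepsilon\Pi$, where $\varepsilon\in[0,1/2]$ and $\Pi$ is any probability measure. The *risk* of an estimator is the supremum of $\mathbb E\int_{[0,1]^d}(\hat f-f)^2$ over $f\in\mathcal F$ and $\Pi$.

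Define $\hat f_n(x)$ by appending $x$ to the sample, computing its score with $\beta=0$, and capping the result at $b$. Use the bandwidth
$$\sigma_n=n^{-2/3}\ \ (d=1),\qquad \sigma_n=C_0\frac{(\log n)^{3/4}}{\sqrt n}\ \ (d=2),\qquad\sigma_n=C_0\Big(\frac{\log n}n\Big)^{1/d}\ \ (d\ge3).$$
This estimator does not use $\varepsilon$.

**Theorem 3.** *Fix $C_0$ sufficiently large. For large $n$, with constants that also depend on $B$ and $C_0$:*

1. *The risk of $\hat f_n$ is at most $C(\sigma_n+\varepsilon)$.*
2. *Every estimator has risk at least $c(\sigma_n+\varepsilon)$ if $d\ne2$, and at least $c(\sqrt{\log n/n}+\varepsilon)$ if $d=2$.*
3. *With any deterministic bandwidth, $\bar f_{\sigma,n}$ has risk at least $cn^{-1/(d+1)}$, even when $\varepsilon=0$.*

These results concern the fixed points selected by $F_t$. We do not claim that reweighting started at the KDE reaches them. The fast rates belong to the weights and scores, not to the $L^2$ error of a single $g_t$.

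We prove Theorem 1 here and the other three statements in Appendix A.

Choose $x_0>0$ with $q(x_0)>0$. Tile $\mathbb R^d$ by cubic *cells* of side $h=x_0\sigma/(2\sqrt d)$, identified with the sites of $\mathbb Z^d$. Put $\nu=nh^d$, a constant multiple of $\lambda$. There is a constant $\kappa>0$ such that
$$k_\sigma\ge\kappa h^{-d}\quad\text{and}\quad K_{ij}\ge\kappa/\nu\qquad\text{for points in equal or adjacent cells.}\tag{1}$$

Let $Q(x)$ be the cell of $x$, $N_Q$ the number of sample points in $Q$, and $f_Q$ the average of $f$ over $Q$. Write $\partial$ for the edge boundary in $\mathbb Z^d$. Lemma 6 provides $a'\in[a/4,a/2]$ such that $\Lambda=\{Q:f_Q>a'\}$ satisfies
$$\nu|\Lambda|\le Cn,\qquad\nu|\partial\Lambda|\le Cn\omega.\tag{2}$$
Set $\eta=\min\{a/6,\kappa a/32\}$ and $I=\{i:Q(X_i)\in\Lambda\}$, and define
$$\xi_i=D_i-\bar f_\sigma(X_i),\qquad e_i=\bar f_\sigma(X_i)-f(X_i),\qquad Y_Q=\frac1\nu\sum_{X_i\in Q}\xi_i\quad(Q\in\Lambda),$$
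$$\Delta=\sup_{u\in\mathbb R^n}\Big\{\sum_{i\in I}(2u_i\xi_i-u_i^2)-V(u)\Big\}.$$

The lattice counterpart of $\Delta$ is as follows. Extend $U\in\mathbb R^\Lambda$ by zero, let $T(U)=\sum|U_Q-U_{Q'}|$ over the edges of $\mathbb Z^d$, and put
$$H_\tau(y)=\sup_{U\in\mathbb R^\Lambda}\big\{2\langle U,y\rangle-\|U\|^2-2\tau T(U)\big\}=\Big(\sup_{\|U\|\le1}\{\langle U,y\rangle-\tau T(U)\}\Big)^2 .$$
This function is convex and even. It satisfies $H_\tau(y)\le\|y\|^2$, $H_\tau(y+y')\le2H_\tau(y)+2\|y'\|^2$, and $H_\tau(xy)=x^2H_{\tau/x}(y)$ for $x>0$. The letter $Z$ denotes a field of independent standard normal variables.

*Proof of Theorem 1.* Let $u=s-v$. For each $i$, either $v_i=f(X_i)$, or $v_i=a>f(X_i)$ and $u_i\ge0$. In both cases $u_i(D_i-v_i)\le u_i(\xi_i+e_i)$.

Let $I'$ consist of the $i\notin I$ for which one of $|\xi_i|$, $|e_i|$, $|f(X_i)-f_{Q(X_i)}|$ exceeds $\eta$. If $i\notin I\cup I'$, then $f(X_i)\le a$ and $D_i\le a$, so $u_i(D_i-v_i)\le0$.

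Now apply Proposition 2. Use the definition of $\Delta$ at $u/4$, and the bound $2xy\le x^2/4+4y^2$ for the remaining products. This gives
$$n\mathcal L_n\le\tfrac12\|u\|^2+4\Delta+4\sum_{i\in I'}\xi_i^2+4\|e\|^2+3V(v).$$
The first term on the right is at most $n\mathcal L_n/2$. From the definition of $\omega$, both $\mathbb E\|e\|^2$ and $\mathbb EV(v)$ are at most $nb^2\omega$. Split the sum over $I'$ according to whether $|\xi_i|>\eta$. Lemmas 6 and 7 and Markov's inequality bound its expectation by $Cn(e^{-c\lambda}+\omega)$.

It remains to bound $\mathbb E\Delta$. Lemmas 1 and 2 below, with $\rho=\tau\sqrt\lambda/C_1$, and (2) give
$$\mathbb E\Delta\le C\nu\rho^{-2}\,\mathbb EH_\rho(Z)+Cn(e^{-c\lambda}+\omega).$$
By Lemma 3 and (2), this is at most $Cn(r_d(c\lambda)+\omega)$. □

**Lemma 1.** *With $\tau=\kappa a^2/128$, we have $\mathbb E\Delta\le C\nu\,\mathbb EH_\tau(Y)+Cn(e^{-c\lambda}+\omega)$.*

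*Proof of Lemma 1.* Call $Q\in\Lambda$ good if $N_Q\ge a\nu/8$ and $|\xi_i|\le\eta$ for all $X_i\in Q$. Call the other cells of $\Lambda$ bad. Given $u$, let $U_Q$ be the mean of the $u_i$ in $Q$ if $Q$ is good, and zero otherwise.

A point in a bad cell contributes $2u_i\xi_i-u_i^2\le\xi_i^2$. In a good cell,
$$\sum_{X_i\in Q}(2u_i\xi_i-u_i^2)\le2\nu U_QY_Q-\frac{a\nu}8U_Q^2+\frac{4\eta}{N_Q}\sum_{i<j:\,X_i,X_j\in Q}|u_i-u_j|.$$
By (1) and the choice of $\eta$, the last term is at most the part of $V(u)$ coming from pairs inside $Q$. The pairs joining two adjacent good cells contribute to $V(u)$ at least
$$\frac\kappa\nu N_QN_{Q'}|U_Q-U_{Q'}|\ge2\tau\nu|U_Q-U_{Q'}|.$$

The other edges contributing to $T(U)$ have exactly one good endpoint $Q$. There are at most $|\partial\Lambda|+2d\,\#\{\text{bad cells}\}$ of them, and for each we use $2\tau|U_Q|\le aU_Q^2/(32d)+C$. The terms involving $U$ then add up to at most $\nu\{2\langle U,Y\rangle-\frac a{16}\|U\|^2-2\tau T(U)\}$. Therefore
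$$\Delta\le\frac{16\nu}aH_\tau(Y)+C\nu|\partial\Lambda|+\sum_{Q\text{ bad}}(C\nu+\eta^2N_Q)+\sum_i\xi_i^21\{|\xi_i|>\eta\}.$$
By Lemma 7, a cell of $\Lambda$ is bad with probability at most $(1+2b\nu)e^{-c\lambda}$. Take expectations, using Cauchy–Schwarz, Lemma 7 and (2). □

The coordinates of $Y$ are dependent U-statistics. We compare them with white noise through an operator norm bound in the spirit of Proposition 4 of [1]. Discarding crowded cells makes such a bound hold for all $\lambda\ge1$.

**Lemma 2.** *For a constant $C_1$, $\ \mathbb EH_\tau(Y)\le2\,\mathbb EH_\tau(C_1\lambda^{-1/2}Z)+C|\Lambda|e^{-c\lambda}$.*

*Proof of Lemma 2.* We decouple and symmetrize, as in [18, Chapter 6]. For $S\subset[n]$ define
$$Y^S_Q=\frac1{\nu(n-1)}\sum_{i\in S:\,X_i\in Q}\ \sum_{j\notin S}\big(k_\sigma(X_i,X_j)-\bar f_\sigma(X_i)\big).$$
The average of $4Y^S$ over all $S$ is $Y$. By convexity it suffices to bound $\mathbb EH_\tau(4Y^S)$ for each $S$.

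Given $(X_i)_{i\in S}$, the vector $Y^S$ is a sum over $j\notin S$ of independent centered vectors. Symmetrize, and then replace the random signs by standard normals $z_j$ using Jensen's inequality. We get $\mathbb EH_\tau(4Y^S)\le\mathbb EH_\tau(Mz)$, where $z$ is independent of the sample and
$$0\le M_{Qj}=\frac{8\sqrt{\pi/2}}{\nu(n-1)}\sum_{i\in S:\,X_i\in Q}k_\sigma(X_i,X_j)\le\frac{CN_Q}{\nu^2}\,\bar k_{Q,Q(X_j)}.$$
Here $\bar k_{QQ'}=h^d\sup_{Q\times Q'}k_\sigma$ is symmetric, with bounded row sums by Lemma 6.

Write $M=M'+M''$, where $M'$ keeps the entries for which both $N_Q$ and $N_{Q(X_j)}$ are at most $2b\nu$. The row sums of $M'$ are at most $C$ and its column sums are at most $C/\nu$. Schur's test gives $\|M'\|_{op}^2\le C_1^2/\lambda$.

Given the sample, we can therefore add an independent centered Gaussian vector to $M'z$ and obtain the law of $C_1\lambda^{-1/2}Z$. Jensen's inequality gives $\mathbb EH_\tau(M'z)\le\mathbb EH_\tau(C_1\lambda^{-1/2}Z)$. Finally, Hölder's inequality and Lemma 7 give
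$$\mathbb E\|M''z\|^2\le\frac C{\nu^4}\sum_{Q\in\Lambda}\sum_{Q'}\bar k_{QQ'}^2\,\mathbb E\big[N_Q^2N_{Q'}1\{N_Q\vee N_{Q'}>2b\nu\}\big]\le C|\Lambda|e^{-c\lambda}.\qquad□$$

**Lemma 3.** *For finite $\Lambda\subset\mathbb Z^d$ and $\rho\ge\rho_0>0$, we have $\mathbb EH_\rho(Z)\le C\rho^2|\Lambda|\,r_d(c\rho^2)$, with constants depending on $d$ and $\rho_0$.*

*Proof of Lemma 3.* Extend $Z$ to $\mathbb Z^d$.

Let $d=1$. Call an interval rough if, after its mean is subtracted from $Z$, some partial sum from its left end exceeds $\rho$ in absolute value. These partial sums are values of a Brownian bridge, so an interval of length $l$ is rough with probability at most $2e^{-2\rho^2/l}$. Singletons are not rough.

Start from the dyadic intervals of some length $L\ge\rho^2$, and bisect rough intervals until none is left. Let $\bar Z_x$ be the mean of $Z$ on the final interval containing $x$. Summation by parts on each final interval gives $\langle U,Z-\bar Z\rangle\le\rho T(U)$, so $H_\rho(Z)\le\sum_{x\in\Lambda}\bar Z_x^2$. A final interval shorter than $L$ has a rough parent. By Cauchy–Schwarz,
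$$\mathbb E\bar Z_x^2\le\frac1L+\sqrt6\sum_{k\ge0}2^{-k}\exp(-\rho^2/2^{k+1})\le\frac C{\rho^2}.$$

Let $d\ge2$. For bounded $\rho$ use $H_\rho(Z)\le\sum_{x\in\Lambda}Z_x^2$. For large $\rho$, Lemma 4 lets us choose an integer $L$ with $\mathbb E\mathcal S_L\le\rho/2$ and $1/L\le Cr_d(c\rho^2)$.

Partition $\mathbb Z^d$ into blocks of side $L$. A rim site is one with a neighbor in another block. For some translate of the partition, $\Lambda$ contains at most $2d|\Lambda|/L$ rim sites.

Call a block tame if $|\sum_{x\in A}Z_x|\le\rho|\partial A|$ for all its subsets $A$. By Lemma 4 this fails with probability at most $2e^{-\rho^2/8}$. On a tame block $\mathcal B$, integrating over the level sets of the positive and negative parts of $U$ gives
$$\sum_{x\in\mathcal B}U_xZ_x\le\rho\,T(U1_{\mathcal B})\le\rho\sum_{\text{edges }xy\text{ in }\mathcal B}|U_x-U_y|+2d\rho\sum_{\text{rim }x\in\mathcal B}|U_x|.$$
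In the supremum defining $H_\rho(Z)$, a tame block thus contributes at most $4d^2\rho^2$ for each of its rim sites in $\Lambda$. Any other block contributes at most $\sum_{x\in\mathcal B\cap\Lambda}Z_x^2$. Hence $\mathbb EH_\rho(Z)\le C|\Lambda|(\rho^2/L+e^{-\rho^2/16})$. □

## 4 Auxiliary Results

Let $\mathcal S_L$ be the maximum of $|\partial A|^{-1}\sum_{x\in A}Z_x$ over nonempty $A\subset[L]^d$.

**Lemma 4.** *If $d=2$ and $L\ge7$, then $c(\log L)^{3/4}\le\mathbb E\mathcal S_L\le C(\log L)^{3/4}$. If $d\ge3$, then $\mathbb E\mathcal S_L\le C\sqrt{\log2L}$. In both cases $\mathbb P(\mathcal S_L>\mathbb E\mathcal S_L+x)\le e^{-x^2/2}$ for $x>0$.*

*Proof of Lemma 4.* For $d=2$, Ding and Wirth prove both bounds for the maximum over connected sets [15, Theorem 1.6, Proposition 2.2 and equation (11)]. The numerator and denominator are additive over connected components, so this maximum equals $\mathcal S_L$.

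For $d\ge3$, transience of $\mathbb Z^d$ provides a unit flow $\vartheta$ from the origin to infinity with finite energy. The flow $\sum_{x\in[L]^d}Z_x\vartheta(\cdot-x)$ has flux $\sum_{x\in A}Z_x$ through $\partial A$. On each edge it is a centered normal variable whose variance is at most the energy of $\vartheta$. So $\mathcal S_L$ is at most the largest absolute value of $2dL^d$ such variables.

The tail bound is Gaussian concentration, since $|\partial A|\ge|A|^{1/2}$ makes $\mathcal S_L$ a 1-Lipschitz function of $Z$. □

**Lemma 5.** *Let $N_P$ be the sample counts of finitely many disjoint sets $P$ with probabilities $p_P>0$. They can be coupled with independent standard normals $Z_P$ so that*
$$\mathbb E\Big|\frac{N_P-np_P}{\sqrt{np_P}}-Z_P\Big|\le\sqrt{p_P}+\frac C{\sqrt{np_P}}.$$

*Proof of Lemma 5.* Extend the iid sequence and replace $n$ by an independent Poisson variable of mean $n$. This changes $N_P$ by at most $p_P\sqrt n$ in $L^1$, and makes the counts independent Poisson variables. By the $L^1$ Berry–Esseen bound, a standardized Poisson variable of mean $x$ is within Wasserstein distance $C/\sqrt x$ of a standard normal. Couple each count separately. □

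## 5 Basic Lemmas

**Lemma 6.** *We have $\|\bar f_\sigma-f\|_{L^1}\le\omega$, $\int|f(x)-f_{Q(x)}|\,dx\le\omega/\kappa$ and $\sum_{Q'}\bar k_{QQ'}\le C$. Some $a'\in[a/4,a/2]$ satisfies (2).*

*Proof.* The first two bounds follow from Jensen's inequality and (1). The third holds because monotonicity of $q$ bounds the sum by $\int q((\|z\|-x_0)^+)\,dz<\infty$. Since $\int f=1$, we have $|\Lambda|\le4h^{-d}/a$. By (1) again,
$$\int_{a/4}^{a/2}\big|\partial\{Q:f_Q>a'\}\big|\,da'\le\sum_{\text{edges }QQ'}|f_Q-f_{Q'}|\le\frac{\omega}{\kappa h^d}.\qquad□$$

**Lemma 7.** *Let $\lambda\ge1$. Then $\mathbb P(|\xi_1|>\eta\mid X_1)\le2e^{-c\lambda}$ and $\mathbb E[\xi_1^21\{|\xi_1|>\eta\}]\le Ce^{-c\lambda}$. Every cell has $\mathbb EN_Q^6\le C\nu^6$ and $\mathbb P(N_Q>2b\nu)\le e^{-c\lambda}$. If $Q\in\Lambda$, then $\mathbb P(N_Q<a\nu/8)\le e^{-c\lambda}$.*

*Proof.* Given $X_1$, $\xi_1$ is an average of $n-1$ independent centered variables, bounded by $q(0)\sigma^{-d}$ and with variance at most $bq(0)\sigma^{-d}$. Bernstein's inequality gives $\mathbb P(|\xi_1|>x\mid X_1)\le2\exp(-c\lambda\min\{x,x^2\})$, which implies the first two claims. The count $N_Q$ is binomial with mean at most $b\nu$, and at least $a\nu/4$ if $Q\in\Lambda$. Chernoff's bounds give the rest. □

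## A Proofs

*Proof of Theorem 2.* For $A\subset\{i:X_i\in\Omega\}$ put $\Gamma(A)=W(A)-\sum_{i\in A}\bar f_\sigma(X_i)$. On $\Omega$ we have $v_i=f(X_i)$, so Proposition 1 gives $\Gamma(A)\le\sum_i(|s_i-v_i|+|e_i|)$. For any random such $A$, it follows that
$$n^{-1}\mathbb E\Gamma(A)\le(\mathbb E\mathcal E_n)^{1/2}+b\sqrt\omega .$$
It therefore suffices to find $A$ with $\mathbb E\Gamma(A)\ge cn\,r_d(C\lambda)^{1/2}$. We may assume $\sigma\le c'r_d(C'\lambda)$ for any fixed constants $c',C'$, since otherwise the claimed bound is negative once its constants are adjusted.

*The case $d\ge3$.* Let $m=\lceil(b+1)\nu/\kappa\rceil+1$, which is at most $n$ because $\sigma$ is small. Let $A$ consist of the points in cells $Q\subset\Omega$ with $N_Q=m$. By (1), $W(A)\ge(b+1)|A|$, so $\Gamma(A)\ge|A|$.

There are at least $ch^{-d}$ cells in $\Omega$. Each has probability $p\in[ah^d,bh^d]$, so $\mathbb P(N_Q=m)\ge(np/m)^me^{-2np}\ge e^{-C\lambda}$. Thus $\mathbb E|A|\ge cne^{-C\lambda}$.

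*The case $d\le2$.* We will choose a large $m_0\ge1$, and may assume that $\sigma\le m_0^{-2}$. Divide $\Omega$ into a grid $\mathcal P$ of boxes of side $m\sigma$, with a real $m\in[m_0,2m_0]$. Put $\mu=\lambda m^d$, so that $\mu|\mathcal P|=n|\Omega|$.

Let $p_P$ and $N_P$ be the probability and count of a box, and let $\zeta_P=N_P/(np_P)-1$. Then $a\mu\le np_P\le b\mu$ and $\mathbb E\zeta_P^2\le C/\mu$. Treating $\Omega^c$ as one further value of $P'$, define
$$J_{PP'}=n\int_P\int_{P'}k_\sigma(x,y)f(x)f(y)\,dy\,dx .$$
For $P\in\mathcal P$ and $\mathcal A\subset\mathcal P$ we have
$$c\mu\le J_{PP}\le C\mu,\qquad\sum_{P\in\mathcal A,\,P'\notin\mathcal A}J_{PP'}\le C_2\frac\mu m|\partial\mathcal A|.\tag{3}$$
The second bound follows from $\int_E\int_{E^c}k_\sigma\le C\sigma\,\mathrm{TV}(1_E)$, with $E$ the union of $\mathcal A$.

Let $\mathcal G$ record which box, if any, contains each sample point. Let $\mathcal A$ be $\mathcal G$-measurable, and let $A$ index the points in its boxes. The points are independent given $\mathcal G$. Replacing $1/(n-1)$ by $1/n$ only decreases $W$, so
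$$\mathbb E[\Gamma(A)\mid\mathcal G]\ge\sum_{P,P'\in\mathcal A}J_{PP'}(1+\zeta_P)\Big(\zeta_{P'}-\frac{1\{P=P'\}}{np_P}\Big)-\sum_{P\in\mathcal A,\,P'\notin\mathcal A}J_{PP'}(1+\zeta_P).$$
The part quadratic in $\zeta$ is nonnegative because the kernel is PSD. By (3), the right side is at least
$$\sum_{P\in\mathcal A}J_{PP}\zeta_P-C_2\frac\mu m|\partial\mathcal A|-\sum_{P\in\mathcal P}\Big(J_{PP}\frac{1+\zeta_P}{np_P}+2|\zeta_P|\sum_{P'\ne P}J_{PP'}\Big).$$
The last sum has expectation at most $C|\mathcal P|(1+\sqrt\mu/m)\le C|\mathcal P|\sqrt\mu\,m_0^{-d/2}$.

Choose $\mathcal A$ to maximize the first two terms. By Lemma 5 and $m\sigma\le2/m_0$, replacing each $\sqrt{np_P}\,\zeta_P$ by $Z_P$ changes the expected maximum by at most $C|\mathcal P|\sqrt\mu\,m_0^{-d/2}$. The coefficient of $Z_P$ is then at least $c_2\sqrt\mu$ for a constant $c_2>0$. The maximum is convex in the field, so by Jensen's inequality lowering every coefficient to $c_2\sqrt\mu$ cannot increase its expectation. We obtain
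$$\mathbb E\Gamma(A)\ge\frac{n|\Omega|}{\sqrt\mu}\big(c_2\psi-Cm_0^{-d/2}\big),\qquad\psi=\frac1{|\mathcal P|}\mathbb E\max_{\mathcal A\subset\mathcal P}\Big\{\sum_{P\in\mathcal A}Z_P-\rho|\partial\mathcal A|\Big\},\tag{4}$$
where $\rho=C_2\sqrt\mu/(c_2m)$. None of the constants depends on $m_0$.

If $d=1$, then $\rho=C\sqrt{\lambda/m}$. The choice $\mathcal A=\{P:Z_P>0\}$ gives $\psi\ge(2\pi)^{-1/2}-2\rho$. Take $m_0$ to be a large multiple of $\lambda$. Then (4) gives $\mathbb E\Gamma(A)\ge cn/\lambda$.

If $d=2$, then $\rho=C\sqrt\lambda$, whatever the value of $m$. By Lemma 4 there is $L\le\exp(C\lambda^{2/3})$ with $\mathbb E\mathcal S_L\ge\rho+1$. Take $m_0$ to be a large multiple of $L^2$. Then $\mathcal P$ contains at least $|\mathcal P|/(4L^2)$ disjoint $L\times L$ blocks.

In each block, select a set attaining $\mathcal S_L$ if $\mathcal S_L>\rho$, and the empty set otherwise. Boundary size is subadditive, so each block gains at least $(\mathcal S_L-\rho)^+$. Hence $\psi\ge1/(4L^2)$, and (4) gives
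$$\mathbb E\Gamma(A)\ge\frac{cn}{\sqrt\lambda\,L^4}\ge cn\exp(-C\lambda^{2/3}).$$
In both dimensions the assumption $\sigma\le m_0^{-2}$ follows from one of the permitted form. □

*Proof of Corollary 1.* If $|f(X_i)-t|\ge\delta$, then $|v_i-t|\ge\delta$. Since $w_i$ is monotone, the levels between $t$ and $v_i$ contribute at least $\delta^2|w_i(t)-1\{v_i>t\}|$ to $\mathcal L(v)$. Theorem 1 now gives the inequality.

Let $n\to\infty$ and then $\delta\to0$. The $L^1$ distance between $\frac1n\sum_iw_i(t)\Phi_\sigma(X_i)$ and $\frac1n\sum_i1\{f(X_i)>t\}\Phi_\sigma(X_i)$ tends to zero in probability. The KDE is $L^1$ consistent for every density when $\sigma\to0$ and $n\sigma^d\to\infty$ [19]. Applied to the points with $f(X_i)>t$, this shows that the second sum converges to $f1_{\{f>t\}}$. Normalizing finishes the proof. □

*Proof of Theorem 3. Part 1.* Append an independent $X_0\sim f$. Since $f\ge a$ on the cube, it suffices to bound $\mathbb E(\hat f_n(X_0)-f(X_0))^2$. Condition on which observations come from $\Pi$, and let $k$ be their number. We prove the bound $C(\sigma_n+k/n)$, whose mean is $C(\sigma_n+\varepsilon)$. It is trivial for $k>n/2$, so assume $k\le n/2$.

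Use scores with floor zero, and let $\operatorname{cl}$ denote clipping to $[a,b]$. Then $\hat f_n(X_0)=\operatorname{cl}(s_0)$. Let $A$ index the $n-k+1$ clean points, including $X_0$. Let $s'$ be their scores as a sample on their own. Only the normalization of $K$ differs, so $s_0^A=(1-k/n)s'_0$. This implies $|\operatorname{cl}(s_0^A)-\operatorname{cl}(s'_0)|\le2bk/n$.

We have $\mathbb EV(1_A)\le|A|kb/n$. Proposition 1 and exchangeability therefore give $\mathbb E|s_0-s_0^A|\le2bk/n$. Theorem 1 and exchangeability give
$$\mathbb E(\operatorname{cl}(s'_0)-f(X_0))^2\le C\big(r_d(cn\sigma_n^d/2)+\sigma_n\big)\le C\sigma_n .$$
Combine these three bounds, using $(\operatorname{cl}(x)-\operatorname{cl}(y))^2\le b|\operatorname{cl}(x)-\operatorname{cl}(y)|$.

*Part 2.* For a cube $Q$ of side $l$, let $\phi_Q$ equal $1$ on one half, $-1$ on the other, and zero elsewhere. Then $\mathrm{TV}(\phi_Q)\le4dl^{d-1}$. The densities on $[0,1]^d$ below belong to $\mathcal F$ when $\delta>0$ is a small constant.

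For the term $\varepsilon$ we use the two-point argument of [21]. Let $|Q|=\varepsilon$. Contaminate $1+\delta\phi_Q$ by $1_Q/\varepsilon$, and contaminate $1$ by $(1_Q+(1-\varepsilon)\delta\phi_Q)/\varepsilon$. The two mixtures coincide, while the targets are at squared distance $\delta^2\varepsilon$.

For the other term take $\Pi=f$ and apply Fano's inequality [20]. The divergence of the sample's law from the uniform one is at most $n\|f-1\|_{L^2}^2$.

If $d=1$, use $m=\lceil n^{1/3}\rceil$ equal intervals and $f=1+(\delta/m)\sum_Q\pm\phi_Q$. The Varshamov–Gilbert bound gives $2^{m/8}$ such densities at mutual squared distance at least $\delta^2/(2m^2)$. The divergences are at most $\delta^2m$.

If $d\ge2$, let $m=\lceil(n/\log n)^{1/d}\rceil$ and divide the unit cube into $N=m^{d-1}$ columns of $m$ cubes each. Add $\delta\phi_Q$ to the uniform density for one cube $Q$ in each column. A Hamming ball of radius $N/2$ in $[m]^N$ has at most $2^Nm^{N/2}$ elements. So there are at least $(\sqrt m/2)^N$ such densities at mutual squared distance at least $\delta^2/m$. The divergences are at most $\delta^2N\log n$.

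In both cases, for small $\delta$, the divergences are a small fraction of the logarithm of the number of densities. The risk is therefore at least $cn^{-2/3}$ for $d=1$, and at least $c(\log n/n)^{1/d}$ for $d\ge2$.

*Part 3.* Take $f=1+\delta\phi_{[0,1]^d}$. By $L^1$ continuity of translation of the kernel, $\bar f_\sigma$ changes by at most $\delta$ over distances below $c\sigma$. But $f$ jumps by $2\delta$ across the middle hyperplane. The integrated squared bias is thus at least $c\min\{\sigma,1\}$. For $\sigma\le1$ the integrated variance is at least $c/(n\sigma^d)-b^2/n$. For large $n$ the risk is therefore at least $cn^{-1/(d+1)}$, whatever the value of $\sigma$. □
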